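# Equal Variances Are Least Favorable for Simultaneous Bounds on Aggregated Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous confidence bounds for sums of effects over subsets of $m$ independent tests are calibrated by the largest normalized subset sum of a Gaussian vector. We ask which standard errors make this maximum largest. For the family of all subsets of size at most $k$, we prove that equal standard errors do, in stochastic order, for every $m$ and $k$. This is a subset-sum counterpart of Hayter's theorem on the Tukey–Kramer procedure. A single critical value, computed by sorting, is therefore valid for every variance profile, and no smaller one is. We also characterize the downward-closed families for which the comparison holds on every subcollection of tests. For general families whose members have size at most $k$, we determine the exact worst-case inflation of the critical value, which grows as $\frac12\sqrt{\log k}$.

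## 1. Introduction

In subgroup experiments, meta-analyses and benchmark studies, an analyst often inspects many independent estimates and then reports the total effect over a promising subset. A confidence bound for that total must account for the selection. Xu et al. (2026) do so with SubsetMaxT, which bootstraps the maximum normalized subset sum over all admissible subsets.

Unequal standard errors are what make this calibration expensive. When they are equal, the best subset of each size consists of the largest coordinates. When they differ, SubsetMaxT runs a linear program, a mixed integer program or an approximation scheme for each bootstrap draw, and it must be rerun whenever the standard errors change.

Our question is whether the equal-variance critical value can be used in all cases. For pairwise differences, the corresponding statement was the Tukey–Kramer conjecture, which stood for three decades. For subset sums the question does not seem to have been raised.

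We answer it affirmatively for the unconstrained family and for every cardinality constraint, at all confidence levels. Raising the smallest standard error never increases the coverage probability. The derivative is an integral over the facets of the acceptance polytope, and its integrand takes both signs. We determine the sign of the integral by an induction over slices of the polytope.

**Contributions.** We (i) prove that equal variances are least favorable for one-sided and two-sided bounds over cardinality-constrained families, uniquely so when $k\ge2$; (ii) characterize the families for which this persists under restriction, and find the sharp loss over general families; and (iii) obtain an optimization-free calibration that covers at least as often as SubsetMaxT under every data distribution, and bound its cost in width. All results are proved, and we report no simulations.

## 2. Related Work

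The closest precedent concerns pairwise comparisons. Tukey (1953) and Kramer (1956) proposed using the balanced-design critical value in unbalanced designs, and Hayter (1984) proved that this is conservative. We borrow Hayter's outline of differentiating the coverage probability in an extreme variance. In that problem each constraint involves two coordinates, whereas ours involve arbitrarily many and are nested. The inequality of Slepian (1962) does not apply, even for $m=2$. The squared correlations of the pooled statistic with the two individual statistics sum to one, so one rises when the other falls.

For subset sums, Xu et al. (2026) give a finite-sample theory in which the critical value depends on the variances. Neill (2012) shows that many unconstrained subset scans can be maximized by sorting. McFowland et al. (2018) and Ravishankar et al. (2023) derive asymptotic null thresholds for such scans, with leading term about $0.202m$ on the log-likelihood scale. The optimization behind that constant goes back to the 27% rule of Kelley (1939). Our comparison is exact for each $m$ and allows cardinality constraints.

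Other extremal problems for Gaussian maxima have been studied recently. Mulgund (2026) proves a stochastic comparison over a class of correlation matrices that resolves the weak simplex conjecture. Paes Leme et al. (2025) allocate a variance budget to maximize an unnormalized expected maximum. Neither result compares two variance profiles for normalized subset sums.

## 3. Simultaneous Inference with One Critical Value

Write $[m]=\{1,\dots,m\}$. A family $\mathcal A$ of nonempty subsets of $[m]$ is *admissible* if it contains all singletons and every nonempty subset of each of its members. The main example is the cardinality family $\mathcal A_k=\{S:1\le|S|\le k\}$, which is unconstrained when $k=m$.

For $Z\sim N(0,I_m)$ and $\sigma\in(0,\infty)^m$, define
$$
T_S=\frac{\sum_{i\in S}\sigma_iZ_i}{\sqrt{\sum_{i\in S}\sigma_i^2}},\qquad
M_{\mathcal A}(\sigma)=\max\Big(0,\max_{S\in\mathcal A}T_S\Big),\qquad
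\bar M_{\mathcal A}(\sigma)=\max_{S\in\mathcal A}|T_S|.
$$
Fix $\alpha\in(0,\frac12)$ and let $c_{\mathcal A}(\sigma)$ be the $(1-\alpha)$ quantile of $M_{\mathcal A}(\sigma)$. For independent $\hat\theta_i\sim N(\theta_i,\sigma_i^2)$, the bounds
$$
\sum_{i\in S}\theta_i\ \ge\ \sum_{i\in S}\hat\theta_i-c\sqrt{\sum_{i\in S}\sigma_i^2},\qquad S\in\mathcal A, \tag{1}
$$
hold simultaneously with probability at least $1-\alpha$ exactly when $c\ge c_{\mathcal A}(\sigma)$. We shorten the subscript $\mathcal A_k$ to $k$, and write $\sigma\vee t$ for the vector with entries $\max(\sigma_i,t)$.

**Theorem 3.1** (Equal variances are least favorable). *Let $1\le k\le m$, $c>0$ and $\sigma\in(0,\infty)^m$. Then $t\mapsto\mathbb P(M_k(\sigma\vee t)\le c)$ is nonincreasing. In particular,*
$$
\mathbb P\big(M_k(\sigma)\le c\big)\ \ge\ \mathbb P\big(M_k(\mathbf 1)\le c\big).
$$
*The inequality is strict if $k\ge2$ and $\sigma$ is not constant. The same statements hold for $\bar M_k$.*

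Section 4 explains the argument, and Appendix C completes the proof.

### 3.1. Calibration by Sorting

By Theorem 3.1, $c^*:=c_k(\mathbf 1)$ is the smallest constant that makes (1) valid on $\mathcal A_k$ for all $\sigma$. It depends only on $(m,k,\alpha)$, so it can be tabulated in advance. Algorithm 1 estimates it.

---

**Algorithm 1** Balanced Calibration

---

**input** $m$, $k$, level $\alpha$, number of draws $B\ge(1-\alpha)/\alpha$.

1. For $b=1,\dots,B$, draw $m$ independent standard normals and sort them as $Z^b_{(1)}\ge\dots\ge Z^b_{(m)}$.
2. For each $b$, set $M^b=\max\big(0,\max_{s\le k}(Z^b_{(1)}+\dots+Z^b_{(s)})/\sqrt s\big)$.
3. Return the $\lceil(1-\alpha)(B+1)\rceil$-th smallest $M^b$.

---

Each draw takes $O(m\log m)$ time. The approximation scheme of Xu et al. (2026) takes $O(mk^3/\epsilon)$ time per draw, up to a logarithmic factor.

## 4. Comparison of Variance Profiles

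### 4.1. Reduction to a Facet Integral

Fix $c>0$ and an admissible $\mathcal A$. For $U\subseteq[m]$, let $\mathcal A|_U=\{S\in\mathcal A:S\subseteq U\}$ and
$$
G_U(\sigma)=\mathbb P\big(Z_i\ge0\ \ \forall i\in U,\ \ T_S\le c\ \ \forall S\in\mathcal A|_U\big),\qquad G_\varnothing=1 .
$$
If $T_S>c$, deleting the negative coordinates from $S$ preserves the violation. This is the sign screening of Xu et al. (2026, Proposition 4.1). Splitting on the set of positive coordinates gives
$$
\mathbb P(M_{\mathcal A}(\sigma)\le c)=\sum_U2^{|U|-m}G_U(\sigma),\qquad
\mathbb P(\bar M_{\mathcal A}(\sigma)\le c)=\sum_UG_U(\sigma)\,G_{[m]\setminus U}(\sigma). \tag{2}
$$
It therefore suffices to study $G=G_{[m]}$ for every $m$.

Put $v_i=\sigma_i^2$ and write $x(S)=\sum_{i\in S}x_i$ for any vector $x$. Let $p$ be the density of $N(0,\operatorname{diag}v)$. Then $G=\int_Kp$, where
$$
K=\{x\ge0:\ x(S)\le c\sqrt{v(S)}\ \ \forall S\in\mathcal A\}.
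$$
Let $F_S\subseteq K$ be the set on which the constraint for $S$ is tight. Define the *slopes* $r_i(x)=x_i/v_i$ and the constants $\rho_S=c/\sqrt{v(S)}$. On $F_S$, the number $\rho_S$ is a weighted mean of slopes, so
$$
r_j-\rho_S=\sum_{l\in S}\frac{v_l}{v(S)}(r_j-r_l)\qquad\text{on }F_S. \tag{3}
$$

**Proposition 4.1** (Derivative of coverage). *The function $G$ is continuously differentiable, and*
$$
\frac{\partial G}{\partial\sigma_j}=-\sigma_j\sum_{S\in\mathcal A,\ S\ni j}\ \sum_{l\in S}\frac{v_l}{v(S)}\int_{F_S}(r_j-r_l)\,p\,dx_{-j}, \tag{4}
$$
*where $F_S$ is parametrized by the coordinates other than $x_j$.*

The proof is in Appendix A. Throughout, integration over no coordinates means evaluation at a point.

### 4.2. Cardinality-Constrained Families

Now let $\mathcal A=\mathcal A_k$ and fix $j$ with $v_j=\min_lv_l$. By (4), it is enough to show that test $j$ has the largest mean slope on each $F_S$ with $S\ni j$. We prove a stronger statement that is suited to induction.

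A *slice* with free set $C\ni j$ is a set of the form
$$
L=\{x\in K:\ x_l=a_l\ \ \forall l\notin C,\ \ x(C)=a\},
$$
where $a$ and the $a_l$ are constants. Integrals over $L$ use the measure $\prod_{l\in C\setminus\{j\}}dx_l$. The slice is *ordered* if, at each of its points, $x_l>0$ for all $l\in C$ and $r_l\le r_j$ for all $l\notin C$.

A *monotone weight* on $L$ is a bounded Borel function $\omega:L\to[0,\infty)$ such that $\omega(\tilde x)\ge\omega(x)$ whenever $x,\tilde x\in L$ and $\tilde x_l\le x_l$ for all $l\ne j$.

**Theorem 4.2** (The smallest variance has the largest mean slope). *For every ordered slice $L$, every monotone weight $\omega$ on $L$ and every $i\in[m]$,*
$$
\int_L(r_j-r_i)\,\omega\,p\ \ge\ 0 .
$$

The proof, in Appendix B, has two steps. First, we cut $L$ into segments along which mass moves from $x_j$ to $x_i$. Each segment starts on some $F_S$ with $j\in S$ and $i\notin S$. Two bounds on its length combine so that $r_i$ cancels, and its contribution is then at least a nonnegative multiple of $r_j-\rho_S$ at its starting point. Second, although this lower bound can be negative, (3) turns its integral into integrals of the original form over smaller slices. The weighted segment length becomes the new monotone weight, which is why weights appear in the statement.

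### 4.3. General Downward-Closed Families

The argument uses the freedom to exchange $j$ for any other test. The next result shows that some condition of this kind is necessary. Call $\mathcal A$ a *block family* if there are a partition $U_1,\dots,U_g$ of $[m]$ and integers $k_1,\dots,k_g\ge1$ such that
$$
\mathcal A=\bigcup_{h=1}^g\{S\subseteq U_h:1\le|S|\le k_h\}.
$$

**Theorem 4.3** (Characterization). *Fix any $c>0$ and an admissible $\mathcal A$. The inequality*
$$
\mathbb P\big(M_{\mathcal A|_U}(\sigma)\le c\big)\ge\mathbb P\big(M_{\mathcal A|_U}(\mathbf 1)\le c\big)
$$
*holds for all nonempty $U\subseteq[m]$ and all $\sigma$ if and only if $\mathcal A$ is a block family.*

The proof is in Appendix D. The smallest failure has three tests and the single restriction that tests 2 and 3 cannot be pooled. Making $\sigma_1$ slightly larger than $\sigma_2=\sigma_3$ then causes the equal-variance value to undercover.

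**Theorem 4.4** (Sharp inflation factor). *For every $k\ge1$ and $\alpha\in(0,\frac12)$,*
$$
\sup\frac{c_{\mathcal A}(\sigma)}{c_{\mathcal A}(\mathbf 1)}=\Gamma_k:=\Big(\sum_{s=1}^k(\sqrt s-\sqrt{s-1})^2\Big)^{1/2}.
$$
*The supremum is over all $m$, all $\sigma$, and all admissible families whose members have size at most $k$.*

The proof is in Appendix E. Since $\Gamma_k^2=\frac14\log k+O(1)$, the loss is unbounded in $k$. It is approached by families that allow at most one test from each of $k$ groups.

## 5. Finite-Sample Coverage and Width

Theorem 3.1 holds at every threshold, so it extends to settings with estimated standard errors.

**Corollary 5.1** (Coverage). *Let $\mathcal A=\mathcal A_k$.*

*(a) Let $\hat\theta_i\sim N(\theta_i,\eta^2/n_i)$ be independent, with known $n_i>0$, and let $\nu\hat\eta^2/\eta^2\sim\chi^2_\nu$ be independent of them. Let $q$ be the $(1-\alpha)$ quantile of $M_k(\mathbf 1)/\sqrt{\chi^2_\nu/\nu}$, with independent numerator and denominator. Then (1), with $c=q$ and $\hat\eta^2/n_i$ in place of $\sigma_i^2$, has coverage at least $1-\alpha$ for all $n_1,\dots,n_m$.*

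*(b) Let the estimates $\hat\theta_i$ and standard errors $\hat\sigma_i\in(0,\infty)$ have any joint law. Then (1), with $\hat\sigma$ in place of $\sigma$ and $c$ from an independent run of Algorithm 1, has coverage at least that of exact SubsetMaxT with the same $\alpha$ and $B$.*

The proof is in Appendix F. By (b), the finite-sample coverage bound of Xu et al. (2026, Theorem 5.1) applies unchanged to Algorithm 1. Rescaling each test shows that the same critical values also serve for weighted sums $\sum_{i\in S}\pi_i\theta_i$, for any positive weights fixed in advance.

A critical value that ignores the variances gives wider bounds than one adapted to them. The next result quantifies the difference.

**Proposition 5.2** (Width).

*(a) $\inf_\sigma c_k(\sigma)=\Phi^{-1}((1-\alpha)^{1/m})$ and $\max_\sigma c_k(\sigma)=c^*$.*

*(b) With $R=\max_i\sigma_i/\min_i\sigma_i$,*
$$
c_k(\sigma)\ \ge\ \frac{2\sqrt R}{1+R}\,c^*-1-\sqrt{2\log(1/\alpha)} .
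$$

*(c) Let $c_{\rm Sch}$ be the one-sided Scheffé value, that is, the $(1-\alpha)$ quantile of $\|Z_+\|_2$. As $m\to\infty$,*
$$
\max_\sigma\frac{c_m(\sigma)}{c_{\rm Sch}}\ \to\ \sqrt2\,\max_t\frac{\phi(t)}{\sqrt{1-\Phi(t)}}\approx0.90 .
$$

Here $\phi$ and $\Phi$ are the standard normal density and distribution function. The proof is in Appendix G.

By (a), adapting to the variances can help greatly when they span many orders of magnitude. By (b), if the variances lie within a factor of four, adapting shortens the margin in (1) by less than 6% as $m\to\infty$. The constant in (c) is the classical one mentioned in Section 2. Theorem 3.1 makes it a worst case: the asymptotic gain over Scheffé is about 10% for equal variances and is never smaller.

## Impact Statement

This work is theoretical. Its variance comparison assumes independent tests, and Theorem 4.3 shows that applying it to other subset families can overstate confidence.

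## A. Proof of Proposition 4.1

In the appendices, $S-j$ and $S+i$ denote $S\setminus\{j\}$ and $S\cup\{i\}$.

*Proof.* Use the coordinates $z_l=x_l/\sigma_l$. Let $D\subseteq[0,c]^{m-1}$ be the set of $z_{-j}\ge0$ that satisfy all constraints not involving $j$. This set does not depend on $\sigma_j$. For $S\in\mathcal A$ containing $j$, put
$$
u_S=\frac{c\sqrt{v(S)}-\sum_{l\in S-j}\sigma_lz_l}{\sigma_j},\qquad u=\min_{S\ni j}u_S .
$$
Since $S-j\in\mathcal A\cup\{\varnothing\}$, we have $u>0$ on $D$. Hence
$$
G=\int_D\big(\Phi(u)-\tfrac12\big)\prod_{l\ne j}\phi(z_l)\,dz_{-j}.
$$

The $u_S$ are affine in $z_{-j}$ with distinct gradients, so the minimizer is unique almost everywhere. They are locally Lipschitz in $\sigma_j$, uniformly on $D$, and $\partial u_S/\partial\sigma_j=\rho_S-u_S/\sigma_j$. Dominated convergence gives
$$
\frac{\partial G}{\partial\sigma_j}=\sum_{S\ni j}\int_{D\cap\{u=u_S\}}\Big(\rho_S-\frac{u_S}{\sigma_j}\Big)\phi(u_S)\prod_{l\ne j}\phi(z_l)\,dz_{-j}.
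$$

Each integrand, including the indicator of its domain, is bounded locally uniformly in $\sigma$. At any given $\sigma$, it is continuous in $\sigma$ for almost every $z_{-j}$. Thus all partial derivatives of $G$ are continuous.

Finally, set $x_j=\sigma_ju_S$ and return to the $x$ coordinates. The $S$ term becomes $\sigma_j\int_{F_S}(\rho_S-r_j)\,p\,dx_{-j}$, and (3) gives (4). $\square$

## B. Proof of Theorem 4.2

Throughout, $\mathcal A=\mathcal A_k$ and $v_j=\min_lv_l$. For $i\ne j$, write
$$
e=e_i-e_j,\qquad d=r_j-r_i,\qquad \kappa=\frac{v_i-v_j}{2v_i}\ge0,
$$
where $e_i$ and $e_j$ are coordinate vectors.

**Lemma B.1.** *For $x\in\mathbb R^m$ and $\ell\ge0$,*
$$
\int_0^\ell d(x+te)\,p(x+te)\,dt\ \ge\ \ell\,p(x)\,d(x+\ell e/2).
$$

*Proof.* We have $\frac{\partial}{\partial t}\log p(x+te)=d(x+te)$, which is affine in $t$. The integral therefore equals
$$
p(x+\ell e)-p(x)=p(x)\big[\exp\{\ell\,d(x+\ell e/2)\}-1\big].
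$$
Now use $\exp(y)-1\ge y$. $\square$

**Lemma B.2.** *Let $j\in S\in\mathcal A_k$ and $x\in F_S$.*

*(a) $r_l(x)\ge\rho_S/2>0$ for every $l\in S$.*

*(b) $r_l(x)\le r_j(x)$ for every $l\notin S$.*

*(c) If $i\notin S$, $\ell\ge0$ and $x+\ell e\in K$, then $d(x+\ell e/2)\ge\kappa\,(r_j(x)-\rho_S)$.*

*Proof.* Put $\tau=\rho_S/2$. By concavity of the square root, every $x'\in K$ and $S'\in\mathcal A_k\cup\{\varnothing\}$ satisfy
$$
x'(S')\le c\sqrt{v(S')}\le x(S)+\tau\big(v(S')-v(S)\big). \tag{5}
$$

For (a), take $x'=x$ and $S'=S-l$ in (5).

For (b), take $x'=x$ and $S'=S-j+l$. This gives $v_l(r_l-\tau)\le v_j(r_j-\tau)$. Since $r_j\ge\tau$ and $v_j\le v_l$, it follows that $r_l\le r_j$.

For (c), let $x'=x+\ell e$. The inequality $x'_j\ge0$, and (5) with $S'=S-j+i$, give respectively
$$
\ell\le x_j,\qquad \ell\le x_j-x_i+\tau(v_i-v_j).
$$
Multiply the first by $v_i-v_j\ge0$ and the second by $2v_j$. Adding and dividing by $2v_iv_j$ yields
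$$
\frac{\ell}{2}\Big(\frac1{v_i}+\frac1{v_j}\Big)\le(1-\kappa)\,r_j(x)-r_i(x)+\kappa\rho_S .
$$
The left side equals $d(x)-d(x+\ell e/2)$. Rearranging proves (c). $\square$

*Proof of Theorem 4.2.* We use induction on $|C|$, for all ordered slices, monotone weights and indices $i$ at once. If $i=j$ or $i\notin C$, the integrand is nonnegative. This covers $|C|=1$. From now on let $i\in C-j$.

**Step 1: Cut $L$ into segments.** Let $y=(x_l)_{l\in C\setminus\{i,j\}}$. For each $y$ in the projection of $L$, the points of $L$ with these coordinates form a segment $\{x+te:0\le t\le\ell_0\}$. Call $x$ its *head*.

At the head, movement in direction $-e$ is blocked. The constraint $x_i\ge0$ cannot be the cause, because $L$ is ordered. Hence $x\in F_S$ for some $S$ with $j\in S$ and $i\notin S$. Conversely, every point of $L\cap F_S$, for such an $S$, is a head.

Group these sets $S$ by their trace $C'=S\cap C$, so that $j\in C'\subseteq C-i$. On $L$, the constraint for $S$ reads
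$$
x(C')\le c\sqrt{v(S)}-\sum_{l\in S\setminus C}a_l .
$$
For each trace $C'$, choose a set $S(C')$ with that trace that minimizes the right side, and call the minimum $b(C')$. If $S$ is tight at a point of $L$, then so is $S(S\cap C)$. The heads are therefore exactly the points of the sets $L_{C'}=L\cap F_{S(C')}$.

On $L_{C'}$ we have
$$
x_i=a-b(C')-\sum_{l\in C\setminus(C'+i)}y_l . \tag{6}
$$
Different traces give affine functions of $y$ with different gradients. So the projections of the sets $L_{C'}$ partition the projection of $L$, up to null sets. (If $C=\{i,j\}$, there is only one trace.)

**Step 2: Bound each segment.** For a head $x$, define
$$
\omega'(x)=\int_{\{t\ge0:\ x+te\in K\}}\omega(x+te)\,dt .
$$
If $x\in L_{C'}$ and $0\le\ell\le\ell_0$, Lemmas B.1 and B.2(c) give
$$
\int_0^\ell(d\,p)(x+te)\,dt\ \ge\ \kappa\,\ell\,p(x)\big(r_j(x)-\rho_{S(C')}\big).
$$
The function $t\mapsto\omega(x+te)$ is nonincreasing on $[0,\ell_0]$, so its superlevel sets are initial intervals. Integrate the last display over the levels of this function, and then over $y$. This gives
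$$
\int_Ld\,\omega\,p\ \ge\ \kappa\sum_{C'}\int_{L_{C'}}\big(r_j-\rho_{S(C')}\big)\,\omega'\,p\,dy . \tag{7}
$$

**Step 3: Identify smaller ordered slices.** Fix $C'$, and fix the coordinates $y_l$ for $l\in C\setminus(C'+i)$. By (6), this also fixes $x_i$. The corresponding part of $L_{C'}$ is a slice $L'$ with free set $C'$ and sum $x(C')=b(C')$. The remaining coordinates of $y$ are those in $C'-j$, which supply the measure on $L'$.

The slice $L'$ is ordered. Positivity on $C'$ is inherited from $L$, and so is $r_l\le r_j$ for $l\notin C$. If $l\in C\setminus C'$, then $l\notin S(C')$ and Lemma B.2(b) applies.

**Step 4: Check the new weight.** The function $\omega'$ is bounded, nonnegative and Borel. Let $x,\tilde x\in L'$ with $\tilde x_l\le x_l$ for all $l\ne j$. Then $\tilde x_j\ge x_j$. Suppose $t\ge0$ and $x+te\in K$. Then $\tilde x+te\in K$, for the following reasons.

- Its $j$-th coordinate is at least $x_j-t\ge0$, and its other coordinates are nonnegative.
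- If $j\in S$, then $(\tilde x+te)(S)\le\tilde x(S)\le c\sqrt{v(S)}$.
- If $j\notin S$, then $(\tilde x+te)(S)\le(x+te)(S)\le c\sqrt{v(S)}$.

Both shifted points lie in $L$, so $\omega(\tilde x+te)\ge\omega(x+te)$. Integrating in $t$ gives $\omega'(\tilde x)\ge\omega'(x)$. Thus $\omega'$ is a monotone weight on $L'$.

**Step 5: Apply the induction hypothesis.** Write $S=S(C')$. Since $|C'|<|C|$, identity (3) gives
$$
\int_{L'}(r_j-\rho_S)\,\omega'\,p=\sum_{l\in S}\frac{v_l}{v(S)}\int_{L'}(r_j-r_l)\,\omega'\,p\ \ge\ 0 .
$$
By Fubini's theorem, every term on the right of (7) is nonnegative. $\square$

## C. Proof of Theorem 3.1

*Proof.* Let $v_j$ be minimal and let $j\in S\in\mathcal A_k$. Fixing the coordinates outside $S$ cuts $F_S$ into slices with free set $S$. These slices are ordered by Lemma B.2(a) and (b). Theorem 4.2 with $\omega=1$ shows that every integral in (4) is nonnegative. Hence $\partial G/\partial\sigma_j\le0$.

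Suppose also that $k\ge2$ and $v_i>v_j$ for some $i$. Take $S=\{i,j\}$ and $w=v_i+v_j$. Fix all coordinates outside $S$ in $[0,\epsilon]$. For small $\epsilon$, each constraint involving an index outside $S$ follows from the constraints within $S$, because its right side is strictly larger than that of its trace on $S$. The slice is then the nondegenerate segment
$$
x_i+x_j=c\sqrt w,\qquad x_i\le c\sigma_i,\qquad x_j\le c\sigma_j .
$$
At its midpoint, $x_j=\frac c2(\sqrt w+\sigma_j-\sigma_i)$, so
$$
r_j-r_i=\frac{cw}{2v_iv_j}(\sigma_i-\sigma_j)\Big(\frac{\sigma_i+\sigma_j}{\sqrt w}-1\Big)>0 .
$$
By Lemma B.1, these slices contribute a positive amount to $\int_{F_S}(r_j-r_i)p$. All other slices contribute nonnegatively. Hence $\partial G/\partial\sigma_j<0$.

For $t\notin\{\sigma_1,\dots,\sigma_m\}$,
$$
\frac{d}{dt}G(\sigma\vee t)=\sum_{j:\,\sigma_j<t}\frac{\partial G}{\partial\sigma_j}(\sigma\vee t).
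$$
Every index in this sum is a minimal coordinate of $\sigma\vee t$. The derivative is therefore nonpositive, and it is negative if $k\ge2$ and $\min_l\sigma_l<t<\max_l\sigma_l$.

Restrictions of $\mathcal A_k$ are cardinality families, so every $G_U(\sigma\vee t)$ is nonincreasing as well. By (2), both coverage probabilities are nonincreasing in $t$, and the term $U=[m]$ gives strictness. For $t\ge\max_l\sigma_l$, the vector $\sigma\vee t$ is constant, and $T_S$ is unchanged when $\sigma$ is rescaled. $\square$

## D. Proof of Theorem 4.3

*Proof.* Restrictions of block families are block families. For a block family, the coverage probability is a product over blocks, so sufficiency follows from Theorem 3.1. Now suppose $\mathcal A$ is not a block family.

**An obstruction.** We claim there are $s\ge2$ and a set $U$ with $|U|=s+1$ such that:

- every nonempty subset of $U$ of size at most $s-1$ belongs to $\mathcal A$;
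- $J=\{l\in U:U-l\in\mathcal A\}$ is a nonempty proper subset of $U$;
- $|J|\ge2$ or $s\ge3$.

Consider the graph whose edges are the pairs in $\mathcal A$. If some component is not complete, it contains an induced path on three vertices. This gives $s=2$ and $|J|=2$.

Otherwise all components are complete. Each member of $\mathcal A$ lies in one component, so on some component $\mathcal A$ is not a cardinality family. Let $s\ge3$ be the least size of a missing subset of that component. Some $s$-subset is present, since otherwise the restriction would be a cardinality family. Move from a present $s$-subset to a missing one by single exchanges. At some step a present set is followed by a missing set, and their union is the required $U$.

We now work with $\mathcal A|_U$ and fix $j\in J$. Every proper restriction of $\mathcal A|_U$ is a cardinality family. By Appendix C, each $G_W$ with $W\subsetneq U$ is minimized at $\mathbf 1$, so its gradient vanishes there. By (2), it suffices to prove $\partial G_U/\partial\sigma_j<0$ at $\sigma=\mathbf 1$. At this point $r_l=x_l$.

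**Weak inequality.** The family $\mathcal A|_U$ is closed under replacing $j$ by another index. This is clear for sets of size below $s$, and for sets of size $s$ the result is $U-j$.

Consequently, for $j,l\in S$, exchanging coordinates $j$ and $l$ maps $F_S\cap\{x_l>x_j\}$ into $F_S\cap\{x_j>x_l\}$. The exchange preserves $p$ and the measure on $F_S$, which is a multiple of surface measure. Every integral in (4) is therefore nonnegative.

**Strict inequality.** Fix $i\in U\setminus J$. We find a set $S\ni i,j$ and a point $x$ in the relative interior of the facet $F_S$ such that
$$
x_j>x_i,\qquad x(U-i)>c\sqrt s .
$$
After exchanging coordinates $i$ and $j$, such a point violates the constraint for $U-j$. A neighborhood of $x$ in $F_S$ thus lies outside the image of the map above, which gives $\int_{F_S}(x_j-x_i)p>0$.

If $|J|\ge2$, choose $j'\in J-j$ and $S=U-j'$. Start with all coordinates equal to $c/\sqrt s$. Subtract $(s-1)\epsilon$ from $x_i$, and add $\epsilon$ to each coordinate in $S-i$.

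If $J=\{j\}$, then $s\ge3$. Choose $S\ni i,j$ of size $s-1$. Set the coordinates in $S$ to $c/\sqrt{s-1}$, and set the other two to
$$
\frac c2\Big(\sqrt s-\frac{s-2}{\sqrt{s-1}}\Big)\in\Big(0,\frac{c}{\sqrt{s-1}}\Big).
$$
Exactly the constraints for $S$ and $U-j$ are tight at this point. Now add $\epsilon(e_j-e_i)$.

In both cases, for small $\epsilon>0$, all coordinates are positive, only $S$ is tight, and the two required inequalities hold. $\square$

## E. Proof of Theorem 4.4

*Proof.* Put $g_s=\sqrt s-\sqrt{s-1}$. The upper bound is a standard summation by parts. Given $S\in\mathcal A$, relabel it as $\{1,\dots,n\}$ with $\sigma_1\ge\dots\ge\sigma_n$, and read $\sigma_{n+1}$ as $0$. Every prefix of $S$ is in $\mathcal A$, so
$$
\sum_{s\le n}\sigma_sZ_s=\sum_{s\le n}(\sigma_s-\sigma_{s+1})(Z_1+\dots+Z_s)\le M_{\mathcal A}(\mathbf 1)\sum_{s\le n}\sigma_sg_s .
$$
By Cauchy–Schwarz, $M_{\mathcal A}(\sigma)\le\Gamma_kM_{\mathcal A}(\mathbf 1)$ pointwise.

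For the lower bound, take $k$ groups, where group $s$ has $\lceil\exp(\lambda^2g_s^2/2)\rceil$ tests. Let $\mathcal A$ consist of the nonempty sets with at most one test per group, and set $\sigma_i=g_s$ on group $s$. Both maxima are continuous, positively homogeneous functions of the $k$ group maxima $W_s$ of $Z$. As $\lambda\to\infty$, $W_s/\lambda\to g_s$ in probability. Since $g_s$ is decreasing,
$$
\frac{M_{\mathcal A}(\mathbf 1)}\lambda\to\max_{n\le k}\frac{g_1+\dots+g_n}{\sqrt n}=1,\qquad
\frac{M_{\mathcal A}(\sigma)}\lambda\to\max_{I\subseteq[k]}\Big(\sum_{s\in I}g_s^2\Big)^{1/2}=\Gamma_k
$$
in probability. The quantiles, divided by $\lambda$, have the same limits. $\square$

## F. Proof of Corollary 5.1

*Proof.* (a) Given $\hat\eta$, the coverage probability is $\mathbb P(M_k(\sigma)\le q\hat\eta/\eta\mid\hat\eta)$ with $\sigma_i=\eta/\sqrt{n_i}$. Apply Theorem 3.1 at the threshold $q\hat\eta/\eta>0$ and average over $\hat\eta$.

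(b) Condition on the data. SubsetMaxT returns the $\lceil(1-\alpha)(B+1)\rceil$-th order statistic of $B$ independent copies of $M_k(\hat\sigma)$. Algorithm 1 does the same with $M_k(\mathbf 1)$. By Theorem 3.1, the copies can be coupled so that each of the former is at most the corresponding latter. The critical values are then ordered, and the coverage event increases with the critical value. $\square$

## G. Proof of Proposition 5.2

*Proof.* (a) The maximum is given by Theorem 3.1. The singletons give $M_k(\sigma)\ge\max_iZ_i$. With $\sigma_i=\epsilon^i$ and $\epsilon\downarrow0$, each $T_S$ tends to $Z_{\min S}$, so the resulting lower bound on the quantile is approached.

(b) Let $\beta=2\sqrt R/(1+R)$. Summing $(\sigma_{\max}+\sigma_{\min})\sigma_i\ge\sigma_i^2+\sigma_{\max}\sigma_{\min}$ over $S$ and applying the AM–GM inequality gives the classical bound
$$
\sum_{i\in S}\sigma_i\ge\beta\sqrt{|S|\,v(S)} .
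$$

On the event $M_k(\mathbf 1)>0$, let $\hat S$ be the almost surely unique maximizer for equal variances. Given $\hat S$ and $M_k(\mathbf 1)$, the $Z_i$ with $i\in\hat S$ are exchangeable, so each has mean $M_k(\mathbf 1)/|\hat S|^{1/2}$. Evaluating $T_S$, with standard errors $\sigma$, at $S=\hat S$ gives $\mathbb EM_k(\sigma)\ge\beta\,\mathbb EM_k(\mathbf 1)$.

Both maxima are 1-Lipschitz functions of $Z$. Any such function $f$ satisfies $\operatorname{Var}f\le1$ and $\mathbb P(f>\mathbb Ef+t)\le\exp(-t^2/2)$. A median lies within one standard deviation of the mean, so $c_k(\sigma)\ge\mathbb EM_k(\sigma)-1$. The tail bound gives $c^*\le\mathbb EM_k(\mathbf 1)+\sqrt{2\log(1/\alpha)}$. Combining these with $\beta\le1$ proves (b).

(c) By Theorem 3.1, the maximum is attained at $\sigma=\mathbf 1$. Let $Q_m$ be the decreasing empirical quantile function of $Z_1,\dots,Z_m$, and let $Q(u)=\Phi^{-1}(1-u)$. Almost surely the empirical law converges weakly and its second moment converges, so $\|Q_m-Q\|_{L^2(0,1)}\to0$. Also,
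$$
\frac{M_m(\mathbf 1)}{\sqrt m}=\max\Big(0,\ \max_{u\in\{1/m,\dots,1\}}u^{-1/2}\int_0^uQ_m\Big).
$$
By Cauchy–Schwarz, replacing $Q_m$ by $Q$ changes this by at most $\|Q_m-Q\|_{L^2}$. For $u=1-\Phi(t)$, we have $\int_0^uQ=\phi(t)$. Therefore, almost surely,
$$
\frac{M_m(\mathbf 1)}{\sqrt m}\to\max_t\frac{\phi(t)}{\sqrt{1-\Phi(t)}}\approx0.636 .
$$
Since $\|Z_+\|_2/\sqrt m\to1/\sqrt2$ almost surely, the ratio of the quantiles has the stated limit. $\square$
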